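\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[total={5.8in,8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\d{\mathrm{d}}
\def\eps{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Global Desynchronization Rates and Uniqueness Thresholds\\
in a Kuramoto Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

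\begin{document}
\maketitle

\begin{abstract}
We consider the Kuramoto mean field game with discount rate $\beta$, noise
level $\sigma$ and interaction parameter $\kappa$. Below the critical value
$\kappa_c=\beta\sigma^2+\sigma^4/2$, every equilibrium from every initial
distribution converges to the uniform distribution at an explicit and
optimal exponential rate, with an absolute prefactor. An algebraic bound
holds at $\kappa_c$. We then study uniqueness of time dependent equilibria.
Each even initial distribution has exactly one even equilibrium for all
$\kappa$ up to a value strictly larger than $\kappa_c$. When
$\beta\le\sigma^2$, this value is $(\beta+\sigma^2)^2/2$ and it is sharp.
Without any symmetry, uniqueness holds if $\kappa\le9\beta\sigma^2/7$ or
$\kappa<\beta^2/4$. The first condition covers the whole sub-critical regime
when $\beta\ge7\sigma^2/4$, and the second is asymptotically sharp for small
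noise.
\end{abstract}

\section{Introduction}

In the model of Kuramoto \cite{Kur}, a population of oscillators passes from
disorder to collective motion when the coupling becomes strong enough. Yin,
Mehta, Meyn and Shanbhag \cite{YMMS} proposed a game in which each oscillator
chooses its own drift and pays for being out of phase with the others. We
study the discounted version of Carmona, Cormier and Soner \cite{CCS}. Given
a flow $(\mu_t)_{t\ge0}$ of probability measures on the circle, a typical
oscillator with phase $\d X_t=\alpha_t\,\d t+\sigma\,\d B_t$ minimizes
\begin{equation}\label{eq:cost}
\E\int_0^\infty e^{-\beta t}\Big[\kappa\,c(X_t,\mu_t)+\tfrac12\alpha_t^2\Big]\d t,
\qquad c(x,\mu):=\int\big(1-\cos(x-y)\big)\,\mu(\d y),
\end{equation}
where $\beta,\sigma,\kappa>0$. The flow is an equilibrium, or a
\emph{solution}, if $\mu_t$ is the law of the optimal phase at all times.

The game has a phase transition at
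$$
\kappa_c:=\beta\sigma^2+\sigma^4/2 .
$$
For $\kappa>\kappa_c$, non-uniform stationary solutions exist
\cite[Theorem 4.1]{CCS}. For $\kappa<\kappa_c$, the uniform distribution $U$
is locally stable \cite[Theorem 4.4]{CCS}: if $\mu_0$ is close enough to $U$,
then some solution starting from $\mu_0$ converges to $U$ at some exponential
rate. Both statements have been strengthened. After work of Cesaroni and
Cirant \cite{CC} on the ergodic game with large $\kappa$, Munoz \cite{Mu}
proved that the non-uniform stationary solution is unique up to rotations for
$\kappa>\kappa_c$, and that there is none for $\kappa\le\kappa_c$. H\"ofer
\cite{Hof} found a Lyapunov functional for discounted potential games, and
deduced that all solutions converge to $U$ when $\kappa<\kappa_c$. His
argument is by compactness. It gives no rate, and it does not tell whether the
initial distribution determines the solution. These are the two questions of
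this paper.

The first has a complete answer for $\kappa<\kappa_c$. By
Theorem~\ref{th:rate}, every solution, whatever its initial distribution,
satisfies
$$
\|\mu_t-U\|\le 11\,e^{-\lambda_\kappa t},\qquad
\lambda_\kappa:=\tfrac12\Big(\sqrt{\beta^2+2(\kappa_c-\kappa)}-\beta\Big),
$$
in total variation. The rate is exact for each solution whose order parameter
is not identically zero. At $\kappa=\kappa_c$ the distance is $O(t^{-1/2})$.
The proof follows the reversed relative entropy $H(U|\mu_t)$, and makes no use
of the potential structure. One ingredient is the Lebedev--Milin inequality,
which Mun and Rosenzweig \cite{MR} have applied to minimizers of mean field
free energies on the circle.

The second question is harder, since the cost rewards imitation and violates
the monotonicity condition of Lasry and Lions \cite{LL}. Games of this type
can have several solutions \cite{BF,BC}, and in the two-state synchronization
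game of \cite{HS} solutions may spiral around the incoherent state. General
uniqueness theorems ask for a mild violation of monotonicity \cite{CP,CTZ} or
a large discount \cite{CiCo}. We first consider even solutions, which is the
setting of the dynamic results of \cite{CC}. Theorem~\ref{th:even} shows that
every even initial distribution has exactly one even solution, throughout the
sub-critical regime and in a super-critical window. For $\beta\le\sigma^2$ the
window is the largest possible. In this window we also determine the
stationary state that each even initial distribution selects.
Theorem~\ref{th:general} removes the symmetry assumption in a different range
of parameters, which contains all $\kappa\le\kappa_c$ if
$\beta\ge7\sigma^2/4$. For smaller $\beta$, we do not prove uniqueness among
non-symmetric solutions up to $\kappa_c$.

The main step for even solutions is a bound on the response of the population
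to a perturbation of the cost $-\gamma(t)\cos x$. It holds for functions
$\gamma$ of any size and sign. In spirit it is close to the inequality of Ding,
Song and Sun \cite{DSS}, by which Ising correlations are largest in zero field;
see \cite{ABBD,Ho} for proofs by maximum principles. We do not use these
results. Instead, we show that the optimal dynamics preserve a class of
densities defined by comparison with M\"obius maps, and we prove a sharp
covariance inequality in that class.

Sections~\ref{s.notation} and \ref{s.game} fix the setting, and
Section~\ref{s.main} contains the statements. Facts about the control problem
are collected in Section~\ref{s.control}. We prove the rates in
Section~\ref{s.rate}, the uniqueness of even solutions in
Section~\ref{s.even}, and uniqueness without symmetry in
Section~\ref{s.general}. Section~\ref{s.multiple} constructs even solutions
and shows where uniqueness fails.

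\section{Notation}\label{s.notation}

Let $\T=\R/(2\pi\mathbb Z)$ and $U(\d x)=\d x/(2\pi)$. Densities are always
taken with respect to $U$. A measure in $\cP(\T)$ is \emph{even} if it is
invariant under $x\mapsto-x$. We write $\mu(f)=\int f\,\d\mu$, $\cL(X)$ for
the law of $X$, and $H(\mu|\nu)$ for the relative entropy. With
$\|\mu-\nu\|:=\sup_{|f|\le1}|\mu(f)-\nu(f)|$, Pinsker's inequality reads
$\|\mu-\nu\|^2\le2H(\mu|\nu)$. Set
$$
e(x):=(\cos x,\sin x),\qquad e'(x)=(-\sin x,\cos x).
$$
Let $\cC$ be the space of bounded continuous functions
$\xi:[0,\infty)\to\R^2$. For scalar or vector functions of time,
$$
\langle f,g\rangle_\beta:=\int_0^\infty e^{-\beta t}f(t)\cdot g(t)\,\d t,
\qquad \|f\|_\beta^2:=\langle f,f\rangle_\beta .
$$

\section{Kuramoto mean field game}\label{s.game}

Let $B$ be a Brownian motion on a filtered probability space, and let $X_0$ be
an initial state with law $\mu_0$. For a progressively measurable control
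$\alpha$, put $X^\alpha_t=X_0+\int_0^t\alpha_s\,\d s+\sigma B_t$.

\begin{definition}
A flow $(\mu_t)_{t\ge0}$ is a \emph{solution starting from $\mu_0$} if some
minimizer $\alpha$ of \eqref{eq:cost} satisfies $\cL(X^\alpha_t)=\mu_t$ for all
$t\ge0$. Its \emph{order parameter} is $z_t:=\mu_t(e)\in\R^2$. The solution is
\emph{even} if each $\mu_t$ is even, and \emph{stationary} if $\mu_t$ does not
depend on $t$.
\end{definition}

Solutions exist for all $\mu_0$ and $\kappa$ by \cite[Lemma 4.5]{CCS}. Since
$c(x,\mu_t)=1-z_t\cdot e(x)$, an oscillator sees the population only through
$z$. In particular, if $\mu_0(e)=0$, then the \emph{free flow}
$\cL(X_0+\sigma B_t)$ is a solution, and it is the only one with $z\equiv0$.

\section{Main results}\label{s.main}

Recall $\lambda_\kappa$ from the Introduction. It is positive for
$\kappa<\kappa_c$ and vanishes at $\kappa_c$.

\begin{theorem}[Sub-critical interaction: global rates]\label{th:rate}
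Let $0<\kappa\le\kappa_c$. Every solution, starting from any
$\mu_0\in\cP(\T)$, has the following properties.
\begin{enumerate}
\item[(i)] The function $t\mapsto e^{2\lambda_\kappa t}H(U|\mu_t)$ is
non-increasing on $(0,\infty)$, and for all $t>0$,
$$
H(U|\mu_t)\le\frac{22}{\sigma^2t},\qquad
\|\mu_t-U\|\le11\,e^{-\lambda_\kappa t}.
$$
\item[(ii)] If $\kappa<\kappa_c$ and $z\not\equiv0$, then
$e^{\lambda_\kappa t}z_t$ has a non-zero limit as $t\to\infty$.
\end{enumerate}
\end{theorem}

As $|z_t|\le\|\mu_t-U\|$, the rate cannot be improved for any $\mu_0$ with
$\mu_0(e)\ne0$. To state the uniqueness results, set
$$
\kappa_*:=\begin{cases}(\beta+\sigma^2)^2/2,&\text{if }\beta\le\sigma^2,\\
2\beta\sigma^2,&\text{if }\beta\ge\sigma^2.\end{cases}
$$
Note that $\kappa_*>\kappa_c$ for all $\beta,\sigma>0$.

\begin{theorem}[Even solutions: uniqueness beyond the phase transition]
\label{th:even}
If $\kappa\le\kappa_*$, then exactly one even solution starts from each even
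$\mu_0\in\cP(\T)$.
\end{theorem}

\begin{theorem}[General solutions: uniqueness]\label{th:general}
If $\kappa\le9\beta\sigma^2/7$ or $\kappa<\beta^2/4$, then exactly one solution
starts from each $\mu_0\in\cP(\T)$. In particular, this holds for all
$\kappa\le\kappa_c$ when $\beta\ge7\sigma^2/4$.
\end{theorem}

The next result measures how sharp these conditions are.

\begin{proposition}[Stronger interaction: multiplicity]\label{p:multiple}
At least three even solutions start from
$\mu_0=\frac12(\delta_{\pi/2}+\delta_{-\pi/2})$ whenever
$$
\kappa>\bar\kappa:=\inf_{T>0}\
\frac{(\beta+\sigma^2)^2+4\pi^2/T^2}{2\,(1+e^{-2\sigma^2T})}.
$$
\end{proposition}

Letting $T\to\infty$ gives $\bar\kappa\le(\beta+\sigma^2)^2/2$. Hence, for
$\beta\le\sigma^2$, the conclusion of Theorem~\ref{th:even} holds if and only
if $\kappa\le\kappa_*$. Letting first $\sigma\to0$ and then $T\to\infty$ gives
$\limsup_{\sigma\to0}\bar\kappa\le\beta^2/4$. So the bound $\beta^2/4$ in
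Theorem~\ref{th:general} is asymptotically sharp.

For $\kappa>\kappa_c$, by \cite[Theorem 1.1]{Mu} and \cite[Lemma 3.4 and
Proposition 6.4]{CCS} there are exactly three even stationary solutions. They
are $U$, a measure $\mu^+$ with $\mu^+(\cos)>0$, and its translate $\mu^-$ by
$\pi$.

\begin{corollary}[Super-critical interaction: selection]\label{c:select}
Let $\kappa_c<\kappa\le\kappa_*$ and let $\mu_0$ be even. The even solution
starting from $\mu_0$ converges in law to $\mu^+$, $U$ or $\mu^-$, according
to whether $\mu_0(\cos)$ is positive, zero or negative.
\end{corollary}

\section{Control problems}\label{s.control}

Using $\sigma^2t$ as the time variable replaces $(\beta,\sigma,\kappa)$ by
$(\beta/\sigma^2,1,\kappa/\sigma^4)$, and all the above statements are
invariant under this change. \emph{From now on $\sigma=1$}, and we write
$\rho:=\beta+\frac12=\kappa_c$.

For $\xi\in\cC$, let $v=v^\xi$ be the value function of the discounted problem
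with running cost $-\xi(t)\cdot e(x)+\frac12\alpha^2$. We use the following
standard facts. The function $v$ is the unique bounded classical solution of
\begin{equation}\label{eq:hjb}
-v_t+\beta v-\tfrac12v_{xx}+\tfrac12v_x^2=-\xi\cdot e .
\end{equation}
It is smooth in $x$, and each $x$-derivative is bounded in terms of $\beta$ and
$\|\xi\|_\infty$. The unique optimal control is the feedback $b:=-v_x$, so the
optimal state solves $\d X_t=b(t,X_t)\,\d t+\d B_t$. The drift has zero mean
under $U$ and satisfies the backward Burgers equation
\begin{equation}\label{eq:burgers}
-b_t+\beta b-\tfrac12b_{xx}-b\,b_x=\xi\cdot e' .
\end{equation}
By It\^o's formula,
\begin{equation}\label{eq:rep}
b(t,x)=\E\Big[\int_t^\infty e^{-\beta(s-t)}\,\xi(s)\cdot e'(X_s)\,\d s
\,\Big|\,X_t=x\Big],\qquad
|b(t,x)|\le\frac1\beta\sup_{s\ge t}|\xi(s)|.
\end{equation}
For $t>0$, $X_t$ has a positive density $m(t,\cdot)$, smooth in $x$, which
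solves
\begin{equation}\label{eq:fp}
m_t=\tfrac12m_{xx}-(bm)_x
\end{equation}
classically. This holds up to $t=0$ if the initial density is smooth and
positive. The mean $z^\xi_t:=\E[e(X_t)]$ satisfies
\begin{equation}\label{eq:z}
\frac{\d}{\d t}z^\xi_t=-\tfrac12z^\xi_t+\E[b(t,X_t)\,e'(X_t)].
\end{equation}
The solutions of the game are exactly the flows $\cL(X_t)$ for which
$\xi=\kappa z^\xi$.

We also need the duality identity of Lasry and Lions \cite{LL}.

\begin{lemma}\label{l:dual}
Let $\xi,\tilde\xi\in\cC$ have drifts $b,\tilde b$ and optimal states
$X,\tilde X$, with $X_0=\tilde X_0$. Then
$$
\langle\tilde\xi-\xi,\,z^{\tilde\xi}-z^\xi\rangle_\beta
=\frac12\,\E\int_0^\infty e^{-\beta t}
\big[(\tilde b-b)^2(t,X_t)+(\tilde b-b)^2(t,\tilde X_t)\big]\d t .
$$
\end{lemma}

\begin{proof}
The function $W:=v^\xi-v^{\tilde\xi}$ satisfies $W_x=\tilde b-b$ and
\begin{equation}\label{eq:W}
-W_t+\beta W-\tfrac12W_{xx}-\tfrac12(b+\tilde b)W_x=(\tilde\xi-\xi)\cdot e .
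\end{equation}
It\^o's formula along $X$ and along $\tilde X$ gives
\begin{align*}
\E\,W(0,X_0)&=\langle\tilde\xi-\xi,z^\xi\rangle_\beta
+\tfrac12\,\E\int_0^\infty e^{-\beta t}W_x^2(t,X_t)\,\d t\\
&=\langle\tilde\xi-\xi,z^{\tilde\xi}\rangle_\beta
-\tfrac12\,\E\int_0^\infty e^{-\beta t}W_x^2(t,\tilde X_t)\,\d t.\qedhere
\end{align*}
\end{proof}

\section{Global desynchronization}\label{s.rate}

Fix a solution, for the moment with arbitrary $\kappa$, and let
$\xi=\kappa z$. For $t>0$ define $H,N,L,P\ge0$ by
$$
H=N^2:=H(U|\mu_t)=-U(\log m),\qquad
L^2:=\tfrac12\,U\big((m_x/m)^2\big),\qquad P^2:=2\,U(b^2).
$$
Put $\varphi(y):=(1-e^{-y^2})^{1/2}$ for $y\ge0$. This function is increasing,
and $\varphi(y)<y$ for $y>0$. It is subadditive, because $\varphi(y)/y$ is
decreasing.

\subsection{Estimates}

\begin{lemma}\label{l:back}
For all $t$, $P(t)\le\kappa\int_t^\infty e^{-\rho(s-t)}|z_s|\,\d s$.
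\end{lemma}

\begin{proof}
Multiply \eqref{eq:burgers} by $2b$ and integrate against $U$. The cubic term
vanishes. Since $U(b)=0$, we have $U(b_x^2)\ge U(b^2)$, and so
$$
\tfrac12(P^2)'=\beta P^2+U(b_x^2)-2\,U(b\,\xi\cdot e')\ge\rho P^2-|\xi|P .
$$
Thus the bounded function $P_\eps:=(P^2+\eps^2)^{1/2}$ satisfies
$P_\eps'\ge\rho(P_\eps-\eps)-|\xi|$. Integrate over $[t,\infty)$ with the
factor $e^{-\rho s}$ and let $\eps\downarrow0$.
\end{proof}

\begin{lemma}\label{l:forward}
For $t>0$,
$$
|z|\le\varphi(N),\qquad N\le L,\qquad H\le3L,\qquad H'\le PL-L^2 .
$$
Consequently, $H'\le PN-N^2$ whenever $N\ge P$, and $N'\le(P-N)/2$ whenever
$N>P$.
\end{lemma}

\begin{proof}
View $z$ as a point of the open unit disc in $\mathbb C$. The function
$\log|1-\bar ze^{ix}|$ has zero mean under $U$, so Jensen's inequality gives
Szeg\H{o}'s bound
$$
1-|z|^2=U\big(|1-\bar ze^{ix}|^2\,m\big)\ge e^{U(\log m)}=e^{-H}.
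$$
Let $S:=\log m$ have Fourier coefficients $\hat S_n=U(Se^{-inx})$. Then
$H=-\hat S_0$ and $L^2=\sum_{n\ge1}n^2|\hat S_n|^2$. The Lebedev--Milin
inequality (see \cite{OPS}) states that for every smooth real function $S$,
$$
\log U(e^S)\le\hat S_0+\sum_{n\ge1}n|\hat S_n|^2 .
$$
Here the left side is zero, so $H\le L^2$. Also $\max S\ge0$, and therefore
$$
H\le\max S-\hat S_0\le2\sum_{n\ge1}|\hat S_n|\le\frac{2\pi}{\sqrt6}\,L\le3L .
$$
By \eqref{eq:fp} and integration by parts,
$H'=U(bS_x)-\frac12U(S_x^2)\le PL-L^2$. The last assertions hold because
$y\mapsto Py-y^2$ is decreasing on $[P,\infty)$.
\end{proof}

For the exact rate we follow the first Fourier mode of the drift. Set
$$
p_t:=2\,U\big(b(t,\cdot)\,e'\big),\qquad Z(t):=\sup_{s\ge t}|z_s| .
$$

\begin{lemma}\label{l:modes}
There is $C=C(\beta,\kappa)$ such that for $t>0$,
$$
|z'+\tfrac12z-\tfrac12p|+|p'-\rho p+\kappa z|\le C\,(N+Z)\,Z .
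$$
Moreover, if $Z(T)=0$ for some $T$, then $z\equiv0$.
\end{lemma}

\begin{proof}
By \eqref{eq:z} and \eqref{eq:burgers}, the two vectors on the left are
$U(b\,e'(m-1))$ and $-U(b^2e)$. Now use $|b|\le\kappa Z/\beta$ and Pinsker's
inequality. If $Z(T)=0$, then \eqref{eq:z} gives
$Z(t)\le(\frac12+\frac\kappa\beta)\int_t^TZ(s)\,\d s$ for $t\le T$, and
Gronwall's lemma applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}

Let $\kappa\le\rho$. The number $\lambda:=\lambda_\kappa$ lies in
$[0,\frac12)$ and solves
\begin{equation}\label{eq:lambda}
(1-2\lambda)(\rho+\lambda)=\kappa .
\end{equation}

\noindent\emph{Step 1.} By Lemma~\ref{l:back}, $P\le1$. If $H\ge6$, then
$L\ge2$ and $H'\le-L^2/2\le-H^2/18$. So $H(t)>6$ forces $H>6$ on $(0,t]$, and
then $1/H(t)\ge t/18$. Hence
\begin{equation}\label{eq:layer}
H(t)\le\max\{6,\,18/t\},\qquad t>0 .
\end{equation}

\noindent\emph{Step 2.} Fix $s>0$ and set
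$$
Y(t):=N(s)e^{-\lambda(t-s)},\qquad d:=\sup_{t\ge s}\,[N(t)-Y(t)] .
$$
By \eqref{eq:layer}, $0\le d<\infty$. On $[s,\infty)$ we have
$|z|\le\varphi(Y+d)\le Y+\varphi(d)$. Lemma~\ref{l:back} and \eqref{eq:lambda}
then give $P\le(1-2\lambda)Y+\varphi(d)$. At any time at which
$N-Y>\varphi(d)$, we thus have $N>P$, and Lemma~\ref{l:forward} yields
$$
(N-Y)'\le\tfrac12(P-N)+\lambda Y\le\tfrac12\big[\varphi(d)-(N-Y)\big]<0 .
$$
Since $N-Y$ vanishes at $s$, it never exceeds $\varphi(d)$. Therefore
$d\le\varphi(d)$, which means $d=0$. This shows that $e^{2\lambda t}H(t)$ is
non-increasing.
\medskip

\noindent\emph{Step 3.} In particular $N$ is non-increasing, so
Lemma~\ref{l:back} gives $P\le\varphi(N)\le N$. As $1-e^{-H}\le2H/(2+H)$,
$$
H'\le N\varphi(N)-N^2\le\tfrac12\big(\varphi(N)^2-N^2\big)
\le-\frac{H^2}{2(2+H)} .
$$
For $t\ge2$ we have $H\le9$ by \eqref{eq:layer}, hence $H'\le-H^2/22$ and
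$1/H(t)\ge\frac19+\frac{t-2}{22}\ge\frac t{22}$. For $t\le2$, the bound
$H\le22/t$ is contained in \eqref{eq:layer}.

By Step 2 and $2\lambda\le1$, we get $H(t)\le22\,e^{1-2\lambda t}$ for $t\ge1$.
Since $44e<121$, Pinsker's inequality gives $\|\mu_t-U\|\le11e^{-\lambda t}$.
For $t\le1$ this follows from $\|\mu_t-U\|\le2$. Part (i) is proved.
\medskip

\noindent\emph{Step 4.} Let $\lambda>0$ and $t\ge1$. The error in
Lemma~\ref{l:modes} is now at most $Ce^{-\lambda t}Z(t)$. By
\eqref{eq:lambda}, the bounded function $y:=p-(1-2\lambda)z$ satisfies
$|y'-(\beta+\lambda)y|\le Ce^{-\lambda t}Z(t)$. Integrating from infinity, we
find $|y(t)|\le Ce^{-\lambda t}Z(t)$. Since
$-\frac12z+\frac12p=-\lambda z+\frac12y$, it follows that
$|z'+\lambda z|\le Ce^{-\lambda t}Z(t)$.

So the bounded function $\zeta_t:=e^{\lambda t}z_t$ satisfies
$|\zeta_t'|\le Ce^{-\lambda t}\sup_{s\ge t}|\zeta_s|$, and it has a limit. If
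the limit is zero, then
$$
\sup_{s\ge t}|\zeta_s|\le\frac C\lambda\,e^{-\lambda t}\sup_{s\ge t}|\zeta_s| .
$$
Hence $Z(t)=0$ for large $t$, and $z\equiv0$ by Lemma~\ref{l:modes}. \qed

\begin{remark}
Steps 1--3 use the equilibrium condition only through
$|\xi|\le\kappa|z|$. Part (i) therefore remains true for the cost
$1-\cos(x-y-\vartheta)$ with any phase lag $\vartheta$, although this game is
in general not a potential game.
\end{remark}

\section{Even solutions}\label{s.even}

In this section $\xi=(\gamma,0)$, where $\gamma$ is an arbitrary bounded
continuous function. We write $v^\gamma$ for the value function and
$a^\gamma_t:=\E\cos X_t$. Then $v^\gamma$ is even in $x$, $b$ is odd, and even
initial laws stay even. Even solutions of the game correspond to the fixed
points $\gamma=\kappa a^\gamma$. Their uniqueness rests on the following bound.

\begin{proposition}\label{p:response}
For every even $\mu_0$ and all bounded continuous $\gamma$ and $h\not\equiv0$,
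$$
\langle h,\,a^{\gamma+h}-a^\gamma\rangle_\beta<\|h\|_\beta^2/\kappa_* .
$$
\end{proposition}

\subsection{A covariance inequality}

Let $m$ be a smooth, positive, even probability density. Then
$F(x):=\int_0^xm(y)\,\d y$ is an increasing bijection of $[0,\pi]$. On
$(0,\pi)$ define
\begin{equation}\label{eq:Dw}
D:=\log\frac{\tan(F/2)}{\tan(x/2)},\qquad
w:=D_x=\frac m{\sin F}-\frac1{\sin x}.
\end{equation}
We call $m$ \emph{compressed} if $D$ is non-decreasing, that is, if
$m\sin x\ge\sin F$ on $(0,\pi)$. The function $D$ is constant exactly when $F$
is a M\"obius map of the circle fixing $0$ and $\pi$.

\begin{lemma}\label{l:cov}
Suppose that $X$ has a compressed density $m$. Then for every even
$f\in C^1(\T)$,
\begin{equation}\label{eq:cov}
\Cov\big(f(X),\cos X\big)^2\le\tfrac12\,\E[f'(X)^2].
\end{equation}
If in addition $m\not\equiv1$, then $\Var(\cos X)<\frac12$.
\end{lemma}

\begin{proof}
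Set $G(x):=\int_0^x(\cos y-\E\cos X)\,m(y)\,\d y$. It vanishes at $0$ and
$\pi$, and is non-negative in between because the cosine is decreasing. We
first show that
\begin{equation}\label{eq:G}
G(x)^2\le\sin x\,\sin F(x),\qquad x\in(0,\pi),
\end{equation}
with strict inequality if $F(x)\ne x$.
\medskip

\noindent\emph{Step 1.} Fix $x$, and put $\theta:=F(x)$ and $Q:=F^{-1}$.
Changing variables,
\begin{equation}\label{eq:GQ}
G(x)=\Big(1-\frac\theta\pi\Big)\int_0^\theta\cos Q(s)\,\d s
-\frac\theta\pi\int_\theta^\pi\cos Q(s)\,\d s .
\end{equation}
Define $Q_*:[0,\pi]\to[0,\pi]$ by $\tan(Q_*(s)/2)=e^{-D(x)}\tan(s/2)$, so that
$Q_*(\theta)=x$. We have $\tan(Q(s)/2)=e^{-D(Q(s))}\tan(s/2)$, and $D$ is
non-decreasing. Hence $Q\ge Q_*$ on $(0,\theta)$ and $Q\le Q_*$ on
$(\theta,\pi)$. It follows that $G(x)\le G_*$, where $G_*$ is the right side of
\eqref{eq:GQ} with $Q_*$ in place of $Q$.
\medskip

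\noindent\emph{Step 2.} Let $r\in(-1,1)$ solve $(1-r)/(1+r)=e^{-D(x)}$. Then
$$
e^{iQ_*(s)}=\frac{e^{is}+r}{1+re^{is}}
=r+(1-r^2)\sum_{n\ge1}(-r)^{n-1}e^{ins}.
$$
If $r=0$, then $\theta=x$ and $G_*=\sin x$, which gives \eqref{eq:G}.
Otherwise, set $\delta:=\arg(1+re^{i\theta})$, so that $0<|\delta|<\pi/2$. The
last display gives
$$
G_*=\frac{(1-r^2)\,\delta}r,\qquad
\sin x=\frac{(1-r^2)\sin\theta}{|1+re^{i\theta}|^2},\qquad\text{while}\quad
\sin\delta=\frac{r\sin\theta}{|1+re^{i\theta}|}.
$$
Since $|1+re^{i\theta}|=|e^{-i\theta}+r|\ge\sin\theta$, we have
$|\sin\delta|\le|r|$. Therefore
$$
\frac{G_*^2}{\sin x\,\sin\theta}=(1-r^2)\frac{\delta^2}{\sin^2\delta}
\le\frac{\delta^2}{\tan^2\delta}<1 .
$$
This proves \eqref{eq:G} and its strict form.
\medskip

\noindent\emph{Step 3.} As $m$ is compressed, \eqref{eq:G} implies
$G^2\le m\sin^2x$. Thus
$$
R:=\frac1\pi\int_0^\pi\frac{G^2}m\,\d x\le\frac12,
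$$
and $R<\frac12$ if $m\not\equiv1$. Integration by parts gives
$\Cov(f(X),\cos X)=-\frac1\pi\int_0^\pi f'G\,\d x$, and the square of this
number is at most $R\,\E[f'(X)^2]$. This proves \eqref{eq:cov}. Taking
$f=\cos$, we see that $V:=\Var(\cos X)$ satisfies
$V^2\le R\,\E\sin^2X\le R(1-V)$. If $R<\frac12$, this forces $V<\frac12$.
\end{proof}

\subsection{Two maximum principles}

The first lemma is a time dependent version, for $\gamma$ of any sign, of a
property that Munoz proved for positive constant $\gamma$
\cite[Lemma 3.2]{Mu}.

\begin{lemma}\label{l:q}
For every $t\ge0$, the function $q(t,x):=-b(t,x)/\sin x$ is non-decreasing in
$x\in(0,\pi)$.
\end{lemma}

\begin{proof}
Since $b$ is smooth, odd and periodic in $x$, $q$ extends to a smooth even
function on $\T$. So $\psi:=q_x$ is bounded and vanishes at $x=0$ and $x=\pi$.
By \eqref{eq:burgers},
$$
-q_t-\tfrac12q_{xx}+(q\sin x-\cot x)\,q_x+\rho q+q^2\cos x=\gamma .
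$$
Differentiation in $x$ removes $\gamma$:
$$
-\psi_t-\tfrac12\psi_{xx}+(q\sin x-\cot x)\,\psi_x
+\Big(\rho+\frac1{\sin^2x}+\psi\sin x+3q\cos x\Big)\psi=q^2\sin x\ge0 .
$$
The coefficient of $\psi$ is bounded from below, say by $1-K$. Suppose that
$\gamma=0$ on $[T,\infty)$. Then $\psi(T,\cdot)=0$. A negative minimum of
$e^{Kt}\psi$ over $[0,T]\times[0,\pi]$ would be attained with $t<T$ and
$0<x<\pi$, where it contradicts the equation. Hence $\psi\ge0$.

In general, multiply $\gamma$ by a continuous cut-off that equals one on
$[0,T]$. This changes $v^\gamma(t,\cdot)$ by $O(e^{-\beta(T-t)})$, and the
second derivatives stay bounded. So the drifts converge as $T\to\infty$, and
monotonicity passes to the limit.
\end{proof}

\begin{lemma}\label{l:compressed}
Let $\mu_0=\frac12(\delta_{x_0}+\delta_{-x_0})$ with $x_0\in[0,\pi]$. For every
$t>0$, the density of $X_t$ is compressed and is not identically one.
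\end{lemma}

\begin{proof}
\emph{Step 1.} For any even initial law, define $F,D,w$ from $m(t,\cdot)$ as in
\eqref{eq:Dw}. Integrating \eqref{eq:fp} from $0$, where the flux vanishes,
gives $F_t=\frac12F_{xx}-bF_x$. Let $A:=F_x/\sin F=\partial_x\log\tan(F/2)$.
Then
$$
\partial_t\log\tan(F/2)=\tfrac12A_x+\tfrac12A^2\cos F-bA,
$$
and hence
$$
A_t=\tfrac12A_{xx}+(A\cos F-b)A_x-\tfrac12A^3\sin^2F-b_xA .
$$
Substitute $A=w+A_0$, where $A_0=1/\sin x$, $A_0'=-\cos x/\sin^2x$ and
$A_0''=(1+\cos^2x)/\sin^3x$. The terms without $w$ add up to
$$
\frac{1+\cos^2x-2\cos F\cos x-\sin^2F}{2\sin^3x}-(bA_0)_x ,
$$
and the numerator is a perfect square. We obtain
\begin{equation}\label{eq:w}
w_t=\tfrac12w_{xx}+(A\cos F-b)\,w_x+k\,w
+\frac{(\cos F-\cos x)^2}{2\sin^3x}+q_x ,
\end{equation}
where
$$
k=-\frac{\cos F\cos x}{\sin^2x}-\tfrac12\,(A^2+AA_0+A_0^2)\sin^2F-b_x .
$$
By Lemma~\ref{l:q}, both source terms in \eqref{eq:w} are non-negative.
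\medskip

\noindent\emph{Step 2.} Suppose that the initial density is smooth, positive
and compressed, and fix $T$. The function $F$ is smooth and odd in $x$, with
$F_x>0$. Hence $w=O(x)$ as $x\downarrow0$, uniformly in $t\le T$, and in the
same way $w=O(\pi-x)$ as $x\uparrow\pi$. Near both endpoints
$\cos F\cos x>0$, so $k$ is bounded from above on $[0,T]\times(0,\pi)$, say by
$K-1$. By \eqref{eq:w}, $e^{-Kt}w$ cannot have a negative minimum. Thus
$m(t,\cdot)$ is compressed for all $t$.
\medskip

\noindent\emph{Step 3.} For $n\ge1$, define $F^n$ by
$$
\tan(F^n(x)/2)=e^{n(\cos x_0-\cos x)}\tan(x/2).
$$
Its derivative extends to a smooth, positive, even density, which is
compressed. As $n\to\infty$, $F^n\to0$ on $(0,x_0)$ and $F^n\to\pi$ on
$(x_0,\pi)$. So these densities converge weakly to $\mu_0$. The laws at time
$t>0$ then converge weakly, and their distribution functions converge
pointwise. By Step 2, $D(t,\cdot)$ is non-decreasing for the initial law
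$\mu_0$.

Finally, suppose that $m(t,\cdot)\equiv1$ for some $t>0$. Then $w(t,\cdot)=0$.
The strong maximum principle for the non-negative supersolution $w$ gives
$w=0$ on $(0,t]\times(0,\pi)$. By \eqref{eq:w}, $F(s,x)=x$ for all
$s\in(0,t]$. Letting $s\downarrow0$ gives $\mu_0=U$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{p:response}}

For a bounded continuous $\gamma$ with drift $b$, let $u$ be the bounded
solution of
\begin{equation}\label{eq:u}
-u_t+\beta u-\tfrac12u_{xx}-b\,u_x=h(t)\cos x .
\end{equation}
It is even in $x$ and does not depend on $\mu_0$. Set
$$
I(\gamma,\mu_0):=\E\int_0^\infty e^{-\beta t}\,u_x^2(t,X_t)\,\d t .
$$

\noindent\emph{Step 1.} We apply Lemma~\ref{l:dual} to $\gamma$ and
$\gamma+\eps h$ with $0<|\eps|\le1$. By \eqref{eq:W},
$|W/\eps|\le\|h\|_\infty/\beta$, and parabolic estimates bound the
$x$-derivatives of $W/\eps$ uniformly in $\eps$. Hence $\tilde b\to b$
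uniformly as $\eps\to0$. By uniqueness for \eqref{eq:u}, $W_x/\eps\to u_x$
boundedly and locally uniformly. Dividing the identity of Lemma~\ref{l:dual} by
$\eps^2$, we get
$$
\frac{\d}{\d\eps}\langle h,a^{\gamma+\eps h}\rangle_\beta\Big|_{\eps=0}
=I(\gamma,\mu_0).
$$
This holds for every $\gamma$. By the mean value theorem, it suffices to show
that $I(\gamma,\mu_0)<\|h\|_\beta^2/\kappa_*$ for every $\gamma$. Since $I$ is
linear in $\mu_0$, we may take $\mu_0=\frac12(\delta_{x_0}+\delta_{-x_0})$.
\medskip

\noindent\emph{Step 2.} Let $V(t):=\Var(u(t,X_t))$ and
$C(t):=\Cov(u(t,X_t),\cos X_t)$. Then $V(0)=0$, and by It\^o's formula
$$
V'=2\beta V-2hC+\E[u_x^2(t,X_t)] .
$$
Integrating against $e^{-\beta t}$ gives
$$
I+\beta\int_0^\infty e^{-\beta t}V(t)\,\d t=2\langle h,C\rangle_\beta .
$$
If $C\equiv0$, then $I=0$ and we are done. Otherwise, Lemmas~\ref{l:cov} and
\ref{l:compressed} show that for $t>0$ we have $\E[u_x^2(t,X_t)]\ge2C(t)^2$ and
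$V(t)\ge C(t)^2/\Var(\cos X_t)\ge2C(t)^2$. The last inequality is strict where
$C(t)\ne0$. With $y:=\|C\|_\beta/\|h\|_\beta>0$, we conclude that
$$
2y^2\le\frac I{\|h\|_\beta^2}<2y-2\beta y^2 .
$$
The outer terms give $y<1/(1+\beta)$. The maximum of $2y-2\beta y^2$ over
$[0,1/(1+\beta)]$ is $2/(1+\beta)^2$ if $\beta\le1$, and $1/(2\beta)$ if
$\beta\ge1$. In both cases it equals $1/\kappa_*$. \qed

\subsection{Proofs of Theorem~\ref{th:even} and Corollary~\ref{c:select}}

\begin{proof}[Proof of Theorem~\ref{th:even}]
An even solution exists by Lemma~\ref{l:exist} below. If $\gamma$ and
$\gamma+h$ are two distinct fixed points, then
$a^{\gamma+h}-a^\gamma=h/\kappa$. Proposition~\ref{p:response} gives
$\kappa>\kappa_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:select}]
If $\mu_T(\cos)=0$ for some $T\ge0$, then by Theorem~\ref{th:even} the solution
is the free flow after time $T$, and $z\equiv0$ by Lemma~\ref{l:modes}. This
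settles the case $\mu_0(\cos)=0$, and shows that otherwise $\mu_t(\cos)$ keeps
its sign. After a translation by $\pi$, we may assume that it is positive.

By \cite[Theorem 1.1]{Hof}, every weak limit point of $\mu_t$ as $t\to\infty$
is a stationary solution. Here such a point is even and has a non-negative
cosine moment, so it is $U$ or $\mu^+$. The set of limit points is connected,
and therefore $\mu_t$ converges to one of the two.

Suppose that the limit is $U$. Then $Z\to0$, and Lemmas~\ref{l:back} and
\ref{l:forward} give $P\to0$ and $N\to0$. By Lemma~\ref{l:modes},
$$
\begin{pmatrix}z\\p\end{pmatrix}'
=\begin{pmatrix}-\frac12&\frac12\\-\kappa&\rho\end{pmatrix}
\begin{pmatrix}z\\p\end{pmatrix}+o(1)\,Z(t).
$$
The matrix has trace $\beta>0$ and determinant $(\kappa-\kappa_c)/2>0$, so both
eigenvalues have positive real part. As $(z,p)$ is bounded, variation of
constants from infinity gives $Z(t)\le o(1)Z(t)$. Hence $Z$ vanishes for large
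$t$, and $z\equiv0$ by Lemma~\ref{l:modes}. This contradicts $\mu_0(\cos)>0$.
\end{proof}

\section{Uniqueness without symmetry}\label{s.general}

We now prove Theorem~\ref{th:general}. Consider two solutions starting from
$\mu_0$, with order parameters $z^i$ and drifts $b^i$ for $i=1,2$. Let $X^i$ be
the optimal states, lifted to $\R$ and built from the same $X_0$ and $B$. Put
$\alpha^i_t:=b^i(t,X^i_t)$.

\subsection{A variance bound}

\begin{lemma}\label{l:var}
Let $\d X_t=\alpha_t\,\d t+\d B_t$, where $\alpha$ is bounded and
$\E\alpha_t^2\le M^2$ for all $t$. For $g=\cos(\cdot-\theta)$, set
$\Delta_t:=g(X_t)-\E[g(X_t)\,|\,X_0]$. Then
$$
\E\Delta_t^2\le V_M:=\frac12\Big(1+\frac M{\sqrt{1+M^2}}\Big),\qquad t\ge0 .
$$
\end{lemma}

\begin{proof}
Let $V:=\E\Delta^2$, so that $V(0)=0$. We omit the argument $X_t$ of $g$ and
$g'$. By It\^o's formula,
$$
V'=-V+\E[g'^2]+2\,\E[\alpha g'\Delta] .
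$$
Since $g'^2=1-g^2$ and $\E[g\Delta]=V$, we have $\E[g'^2]\le1-V$ and
$\E[g'^2\Delta^2]=V-\E[(g\Delta)^2]\le V-V^2$. Hence
$V'\le1-2V+2M\sqrt{V(1-V)}$. The right side is negative for $V>V_M$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

\noindent\emph{Case 1: $\kappa\le9\beta/7$.} We compare the two solutions in
relative entropy, a device used for discounted games in \cite{CTZ}. Pinsker's
inequality alone would give $\kappa<\beta$, which never reaches $\kappa_c$.
Lemma~\ref{l:var} provides the missing gain.

Since $z^i_s=\E\,e(X^i_s)$,
$$
\E\big[(z^i_s\cdot e'(X^i_s))^2\big]
=|z^i_s|^2-\E\big[(z^i_s\cdot e(X^i_s))^2\big]
\le|z^i_s|^2-|z^i_s|^4\le\tfrac14 .
$$
By \eqref{eq:rep} and Minkowski's inequality, $\E(\alpha^i_t)^2\le M^2$ with
$M:=\kappa/(2\beta)\le9/14$. As $9/\sqrt{277}<5/9$, we have $V_M<7/9$, and so
$\kappa V_M<\beta$.

Fix $t$. Let $\nu^i:=\cL(X_0,X^i_t)$, $\nu:=(\nu^1+\nu^2)/2$ and
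$f_i:=\d\nu^i/\d\nu$, so that $f_1+f_2=2$. The inequality
$(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ and Girsanov's theorem give
$$
\nu\big((f_1-f_2)^2\big)\le H(\nu^1|\nu^2)+H(\nu^2|\nu^1)\le
J(t):=\frac12\sum_{i=1}^2\E\int_0^t(b^1-b^2)^2(s,X^i_s)\,\d s .
$$
Let $X$ equal $X^1$ or $X^2$ according to an independent fair coin tossed at
time zero. Then $(X_0,X_t)$ has law $\nu$, and Lemma~\ref{l:var} applies to
$X$. Put $\bar g(x):=\E[g(X_t)\,|\,X_0=x]$. As $\nu^1$ and $\nu^2$ have the
same first marginal,
$$
(z^1_t-z^2_t)\cdot e(\theta)
=\int\big(g(y)-\bar g(x)\big)(f_1-f_2)(x,y)\,\nu(\d x,\d y)
\le\sqrt{V_MJ(t)} .
$$
This holds for every $\theta$, so $|z^1_t-z^2_t|^2\le V_MJ(t)$. By
Lemma~\ref{l:dual} and integration by parts in time,
$$
\beta\int_0^\infty e^{-\beta t}J(t)\,\d t=\kappa\|z^1-z^2\|_\beta^2
\le\kappa V_M\int_0^\infty e^{-\beta t}J(t)\,\d t .
$$
The integrals are finite. Hence $J\equiv0$ and $z^1=z^2$, and the two solutions
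coincide.
\medskip

\noindent\emph{Case 2: $\kappa<\beta^2/4$.} Here we use the computation behind
displacement monotonicity; see \cite{MM}. Let $Y:=X^1-X^2$. Then $Y_0=0$, and
$Y'=\alpha^1-\alpha^2$ is bounded. By \eqref{eq:burgers}, the process
$\alpha^i$ has drift $\beta\alpha^i-\kappa z^i\cdot e'(X^i)$. Applying It\^o's
formula to $e^{-\beta t}YY'$, we find
$$
\E\|Y'\|_\beta^2=\kappa\int_0^\infty e^{-\beta t}\,
\E\big[Y\big(z^1\cdot e'(X^1)-z^2\cdot e'(X^2)\big)\big]\d t .
$$
Let $(\hat X^1,\hat X^2,\hat Y)$ be an independent copy of $(X^1,X^2,Y)$, so
that $z^i\cdot e'(x)=\E\sin(\hat X^i-x)$. By symmetry, the expectation under
the integral equals
$$
\tfrac12\,\E\big[(Y-\hat Y)\big(\sin(\hat X^1-X^1)-\sin(\hat X^2-X^2)\big)\big]
\le\tfrac12\,\E(Y-\hat Y)^2\le\E Y^2 .
$$
Thus $\E\|Y'\|_\beta^2\le\kappa\,\E\|Y\|_\beta^2$. On the other hand,
$y:=e^{-\beta t/2}Y$ vanishes at zero and at infinity, so that
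$$
\|Y'\|_\beta^2=\int_0^\infty\Big(y'^2+\frac{\beta^2}4y^2\Big)\d t
\ge\frac{\beta^2}4\|Y\|_\beta^2 .
$$
Therefore $Y\equiv0$.

The last sentence of the theorem holds because $\beta+\frac12\le9\beta/7$ when
$\beta\ge7/4$. \qed

\section{Existence and multiplicity of even solutions}\label{s.multiple}

As is customary for potential games (see \cite{BC}), we find solutions by
minimization. Fix an even $\mu_0$. Let $\cK$ be the set of functions
$\gamma:[0,\infty)\to[-\kappa,\kappa]$ with Lipschitz constant at most
$\kappa(\frac12+\frac\kappa\beta)$, and define
$$
\Phi(\gamma):=\frac{\|\gamma\|_\beta^2}{2\kappa}
+\mu_0\big(v^\gamma(0,\cdot)\big).
$$

\begin{lemma}\label{l:exist}
For every $\kappa>0$, $\Phi$ attains its minimum over $\cK$, and each minimizer
satisfies $\gamma=\kappa a^\gamma$.
\end{lemma}

\begin{proof}
For locally uniform convergence, $\cK$ is compact and $\Phi$ is continuous. Let
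$\gamma$ be a minimizer and $\tilde\gamma:=\kappa a^\gamma$. By \eqref{eq:rep}
and \eqref{eq:z}, $\tilde\gamma\in\cK$. Using the optimal control for $\gamma$
in the problem with $\tilde\gamma$, we get
$$
0\le\Phi(\tilde\gamma)-\Phi(\gamma)
\le\frac{\|\tilde\gamma\|_\beta^2-\|\gamma\|_\beta^2}{2\kappa}
-\langle\tilde\gamma-\gamma,a^\gamma\rangle_\beta
=-\frac{\|\tilde\gamma-\gamma\|_\beta^2}{2\kappa}.
$$
Hence $\tilde\gamma=\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:multiple}]
The free flow is an even solution. It corresponds to $\gamma=0$, and
$\Phi(0)=0$. As $\mu_0$ is invariant under translation by $\pi$, we have
$\Phi(-\gamma)=\Phi(\gamma)$. By Lemma~\ref{l:exist}, it is enough to show that
$\Phi$ takes a negative value on $\cK$.

Let $\Sigma(t):=\E\sin^2(X_0+B_t)=(1+e^{-2t})/2$. For
$\phi\in C_c^\infty(0,T)$, set
$$
y:=e^{\beta t/2}\phi,\qquad k:=(y'+y/2)/\Sigma .
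$$
Under the feedback $-\eps k(t)\sin x$, we have
$\E\sin^2X_t=\Sigma(t)+O(\eps)$. The mean $a_t=\E\cos X_t$ solves
$a'=-a/2+\eps k\,\E\sin^2X_t$ with $a_0=0$. Hence $a=\eps y+O(\eps^2)$,
uniformly in time. For small $\eps$ the function $\eps\kappa y$ belongs to
$\cK$, and this feedback gives
\begin{align*}
\Phi(\eps\kappa y)&\le\frac{\eps^2}2\int_0^Te^{-\beta t}
\Big[\frac{(y'+y/2)^2}{\Sigma}-\kappa y^2\Big]\d t+O(\eps^3)\\
&\le\frac{\eps^2}2\int_0^T
\Big[\frac{\phi'^2+\frac14(\beta+1)^2\phi^2}{\Sigma(T)}-\kappa\phi^2\Big]\d t
+O(\eps^3).
\end{align*}
As $\kappa>\bar\kappa$, we can choose $T$ with
$\kappa\,\Sigma(T)>\pi^2/T^2+(\beta+1)^2/4$. The last integral is then negative
when $\phi$ is close to $\sin(\pi t/T)$ in $H^1_0(0,T)$.
\end{proof}

\end{document}
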